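\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Hessian-driven Damping in Strongly Quasiconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the system $\ddot x+\alpha\dot x+\beta\nabla^2h(x)\dot x+\nabla h(x)=0$ for a strongly quasiconvex function $h$ with modulus $\gamma$. Hadjisavvas, Lara, Marcavillaca and Vuong obtained an exponential rate under an additional quasar-convexity assumption and restrictions on $\alpha$ and $\beta$. We remove the assumption and the restrictions: for all $\alpha,\beta>0$, the trajectories converge exponentially, with constants that depend only on $\alpha,\beta,\gamma$ and the dimension. This fails for $\beta=0$, already in $\R^3$. The constants can be taken independent of the dimension if and only if $\alpha\beta+\gamma\beta^2>1$. We compute the best dimension-free exponent exactly when $\alpha\beta\ge1$, and up to an absolute factor for all other parameters. Its maximum over all dampings is $\sqrt{2\gamma}$. Strictly below the threshold, for $\beta>0$, the best exponent is exponentially small in the dimension.

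\medskip

\noindent{\small\emph{Keywords}: Nonconvex optimization; Strongly quasiconvex functions; Dynamical systems; Hessian-driven damping; Worst-case rates.}
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{min.h}
 \min_{x\in\R^n}h(x),
\end{equation}
where $h:\R^n\to\R$ is continuously differentiable and \textit{strongly quasiconvex} with modulus $\gamma>0$, in the sense of Polyak \cite{P}. Such a function need not be convex, but it has convex sublevel sets and a unique minimizer $\overline x$. We write $h^*=h(\overline x)$.

A classical continuous model for solving \eqref{min.h} is the Heavy Ball system $\ddot x+\alpha\dot x+\nabla h(x)=0$ of \cite{P2}. To attenuate its oscillations, Alvarez, Attouch, Bolte and Redont \cite{AABR} added a damping term driven by the Hessian:
\begin{equation}\label{din}
 \ddot x(t)+\alpha\dot x(t)+\beta\nabla^2h(x(t))\dot x(t)+\nabla h(x(t))=0,\quad t>0.
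\end{equation}

For strongly quasiconvex functions, these systems have been analyzed under the additional assumption that, for some $\kappa>0$,
\begin{equation}\label{quasar}
 \langle\nabla h(x),x-\overline x\rangle\ge\kappa\,(h(x)-h^*),\quad\forall~x\in\R^n,
\end{equation}
which is quasar-convexity when $\kappa\le1$. The case $\beta=0$ is treated in \cite{LMV}. Hadjisavvas, Lara, Marcavillaca and Vuong \cite[Theorem 5]{HLMV} proved that, if $h$ is twice differentiable, \eqref{quasar} holds and
\begin{equation}\label{old.range}
 0<\alpha\le(\kappa+2)\sqrt{\frac{\gamma}{8\kappa}},\qquad0<\beta\le\frac{\kappa+2}{\kappa\alpha},
\end{equation}
then
\begin{equation}\label{old.rate}
 \frac\gamma4\|x(t)-\overline x\|^2\le h(x(t))-h^*\le\mathcal C\,e^{-\frac{\alpha\kappa}{\kappa+2}t},
\end{equation}
where $\mathcal C$ is an initial energy. Gao, Sun and He \cite{GSH} obtained an analogue for implicit Hessian damping, again under \eqref{quasar}.

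Sharp exponents are known for other classes. Under the Polyak--{\L}ojasiewicz inequality $2\mu(h-h^*)\le\|\nabla h\|^2$, system \eqref{din} reaches every exponent below $2\sqrt\mu$ \cite{AMT}. For a strongly quasiconvex function with $L$-Lipschitz gradient one may take $\mu=\gamma^2/(4L)$ (see \cite[Lemma 4]{HLMV}), which gives $\gamma/\sqrt L$. The exact exponent of the Heavy Ball system on strongly convex functions is given in \cite{PT}.

On strongly quasiconvex functions, the global estimates above deteriorate as $\kappa\to0$ or $L\to+\infty$. One can also linearize at $\overline x$ when $h$ is of class $C^2$, but this gives no control on the time needed to reach the linear regime. We therefore ask which exponential estimates follow from strong quasiconvexity alone. Our answer, Theorem \ref{main}, concerns the squared distance to $\overline x$ and may be summarized as follows.
\begin{itemize}
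 \item \textit{Fixed dimension.} For all $\alpha,\beta>0$ there is an exponential estimate whose constants do not depend on $h$. For $\beta=0$ and $n\ge3$ there is none.
 \item \textit{A sharp threshold.} The estimate can be made independent of $n$ if and only if $\alpha\beta+\gamma\beta^2>1$. If $\beta>0$ and $\alpha\beta+\gamma\beta^2<1$, the best exponent is $e^{-\Theta(n)}$.
 \item \textit{Optimal exponents.} We find the best dimension-free exponent exactly for $\alpha\beta\ge1$, and up to an absolute factor otherwise. The best tuning gives $\sqrt{2\gamma}$, whereas the exponent in \eqref{old.rate} is at most $\sqrt{\gamma\kappa/8}\le\sqrt\gamma/2$.
\end{itemize}

The proofs in \cite{GSH,HLMV} compare $x(t)$ only with $\overline x$. To reach the threshold, we compare it with the Chebyshev centers of the shrinking sublevel sets. Several other ingredients have earlier sources. The first-order form of \eqref{din} and its energies come from \cite{AABR}; see also \cite{AMT}. Proposition \ref{prop:easy} is an argument of circle-criterion type (cf.\ \cite{G}). Dimension-dependent bounds derived from nested convex sets are familiar from the theory of self-contracted curves \cite{DDDL,MP}. For the lower bounds we prescribe a curve and then build a function around it. This was done for convex gradient flows in \cite{DL}, and with self-similar orbits for strongly convex functions in \cite{PT,PS}.

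Section \ref{sec:02} collects the basic facts. Section \ref{sec:03} states the main theorem and proves its convergence estimates, and Section \ref{sec:04} constructs the slow trajectories. Consequences and comparisons appear in Section \ref{sec:05}, and open questions in Section \ref{sec:06}.

\section{Preliminaries}\label{sec:02}

We use the Euclidean structure of $\R^n$, write $a_+=\max\{a,0\}$, and set
$$m:=\gamma/2.$$
A function $h:\R^n\to\R$ is strongly quasiconvex with modulus $\gamma>0$ if, for all $x,y\in\R^n$ and $\theta\in[0,1]$,
\begin{equation}\label{sqc}
 h(\theta x+(1-\theta)y)\le\max\{h(x),h(y)\}-m\,\theta(1-\theta)\|x-y\|^2.
\end{equation}
Let such a function be of class $C^1$. It has a unique minimizer $\overline x$ \cite[Corollary 3]{L}. Letting $\theta\to0$ in \eqref{sqc} gives
\begin{equation}\label{grad}
 h(x)\le h(y)~\Longrightarrow~\langle\nabla h(y),y-x\rangle\ge m\|y-x\|^2,
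\end{equation}
and integrating \eqref{grad} along the rays from $\overline x$ gives
\begin{equation}\label{growth}
 h(x)-h^*\ge\frac\gamma4\|x-\overline x\|^2.
\end{equation}

The (Chebyshev) center and radius of a nonempty compact set are those of the smallest closed ball containing it.

\begin{lemma}\label{lem:center}
 Let $S\subset\R^n$ be nonempty and compact, with center $c$ and radius $r$.
 \begin{itemize}
  \item[$(i)$] If $S$ lies in a closed ball with center $c'$ and radius $r'$, then $\|c-c'\|^2\le r'^2-r^2$.
  \item[$(ii)$] If $h$ satisfies \eqref{grad} and $h\le h(y)$ on $S$, then
  $\langle\nabla h(y),y-c\rangle\ge m(\|y-c\|^2+r^2)$.
 \end{itemize}
\end{lemma}

\begin{proof}
 By the classical optimality condition for the smallest ball, $c$ is a convex combination $\sum_i\theta_ip_i$ of points $p_i\in S$ with $\|p_i-c\|=r$. Hence $\sum_i\theta_i\|y-p_i\|^2=\|y-c\|^2+r^2$ for every $y$. Taking $y=c'$ gives $(i)$. Averaging \eqref{grad} over $x=p_i$ gives $(ii)$.
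\end{proof}

\section{Uniform Rates for the Dynamical System with Hessian-Driven Damping}\label{sec:03}

Let $\alpha>0$ and $\beta\ge0$. In the variables $x$ and $w:=\dot x+\beta\nabla h(x)$, system \eqref{din} reads
\begin{equation}\label{sys}
 \dot x=w-\beta g,\qquad\dot w=-\alpha w-(1-\alpha\beta)g,
\end{equation}
where $g(t)=\nabla h(x(t))$. This form makes sense for $h\in C^1$. A \textit{trajectory} is any $C^1$ solution $(x,w)$ on $[0,+\infty[$. A direct computation gives
\begin{equation}\label{energy0}
 \frac{d}{dt}\Big((1+\alpha\beta)(h(x)-h^*)+\frac12\|w\|^2\Big)=-\alpha\|\dot x\|^2-\beta\|g\|^2,
\end{equation}
so by \eqref{growth} every local solution extends to a trajectory. We put
$$\EE_0:=h(x(0))-h^*+\frac12\|w(0)\|^2.$$
By \eqref{growth}, this is comparable to the constant $\mathcal C$ of \cite[Theorem 5]{HLMV}.

For $n\in\mathbb N\cup\{\infty\}$, let $\varrho_n=\varrho_n(\alpha,\beta,\gamma)$ be the supremum of the numbers $\omega\ge0$ with the following property: there is $C>0$ such that
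\begin{equation}\label{unif}
 \|x(t)-\overline x\|^2+\|w(t)\|^2\le C\,\EE_0\,e^{-\omega t},\quad\forall~t\ge0,
\end{equation}
for every $C^1$ strongly quasiconvex function with modulus $\gamma$ on a Euclidean space of finite dimension at most $n$, and every trajectory. Thus $\varrho_n$ is nonincreasing in $n$, and $\varrho_\infty$ is the best dimension-free exponent.

\begin{theorem}\label{main}
 Let $\alpha,\gamma>0$, $\beta\ge0$ and $\delta:=\alpha\beta+\gamma\beta^2-1$.
 \begin{itemize}
  \item[$(a)$] If $\alpha\beta\ge1$, then for every $n\in\mathbb N\cup\{\infty\}$,
  $$\varrho_n=\alpha+\frac{\gamma\beta}2-\sqrt{\Big(\alpha+\frac{\gamma\beta}2\Big)^2-2\gamma}.$$
  \item[$(b)$] If $\alpha\beta<1$ and $\delta>0$, then, with an absolute constant $c_0>0$,
  $$c_0\,\frac{\min\{2,\delta\}}\beta\le\varrho_\infty\le\frac{\min\{2,\delta\}}\beta.$$
  \item[$(c)$] If $\beta>0$ and $\delta\le0$, then $\varrho_n\ge e^{-c_1n}$ for every $n\in\mathbb N$, while $\varrho_\infty=\lim_n\varrho_n=0$. If moreover $\delta<0$, then $\varrho_n\le e^{-c_2n}$ for all large $n$. Here $c_1,c_2>0$ depend only on $\alpha,\beta,\gamma$.
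  \item[$(d)$] If $\beta=0$, then $\varrho_n=0$ for every $n\ge3$.
 \end{itemize}
 The upper bounds on $\varrho_n$ remain true if only $C^\infty$ functions are admitted and the term $\|w(t)\|^2$ is deleted from \eqref{unif}.
\end{theorem}

The proof is completed at the end of Section \ref{sec:04}. When $\beta>0$, replacing $h$, $x(t)$, $w(t)$ by $\beta^2h$, $x(\beta t)$, $\beta w(\beta t)$ shows that
\begin{equation}\label{scaling}
 \varrho_n(\alpha,\beta,\gamma)=\beta^{-1}\varrho_n(\alpha\beta,1,\gamma\beta^2).
\end{equation}
In the rest of this section we therefore assume that $\overline x=0$ and
\begin{equation}\label{normal}
 \beta=1,\qquad k:=1-\alpha<1,\qquad\text{so that}\quad\delta=\gamma-k.
\end{equation}

\subsection{Exponential Convergence for Large Damping}

For large damping it suffices to compare $x(t)$ with the minimizer.

\begin{proposition}\label{prop:easy}
 If $k\le0$, then $\varrho_\infty\ge\alpha+m-\sqrt{(\alpha+m)^2-4m}$. If $0<k<m$, then $\varrho_\infty\ge\min\{2,\gamma-2k\}$.
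\end{proposition}

\begin{proof}
 Set $p=kx-w$. Then $\dot x=-g+kx-p$ and $\dot p=kx-p$, and $\langle g,x\rangle\ge m\|x\|^2$ by \eqref{grad}. For $k\ne0$, the function $V=\|x\|^2+\|p\|^2/|k|$ is comparable to $\|x\|^2+\|w\|^2$ and satisfies
 $$\frac12\dot V\le-(m-k)\|x\|^2-\Big(1-\frac k{|k|}\Big)\langle x,p\rangle-\frac{\|p\|^2}{|k|}.$$
 If $0<k<m$, the right-hand side is at most $-\min\{1,m-k\}V$. If $k<0$, it is at most $-\rho V$, where $\rho$ is the smallest eigenvalue of
 $$\begin{pmatrix}m-k&\sqrt{-k}\\ \sqrt{-k}&1\end{pmatrix}.$$
 This matrix has trace $\alpha+m$ and determinant $m$, which gives the stated exponent. If $k=0$, then $w(t)=e^{-t}w(0)$, and Gronwall's lemma yields
 \begin{equation}\label{k0}
  \|x(t)\|\le(\|x(0)\|+t\|w(0)\|)\,e^{-\min\{1,m\}t}.
 \end{equation}
 In all cases \eqref{growth} bounds the initial data in terms of $\EE_0$.
\end{proof}

\subsection{The Sublevel Sets along a Trajectory}

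Until the end of Section \ref{sec:03} we assume that $0<k<1$. With $d:=w/k$ and $y:=x-d$, system \eqref{sys} becomes
\begin{equation}\label{xyd}
 \dot x=-g+k(x-y),\qquad\dot y=x-y=d,\qquad\dot d=-g-\alpha d.
\end{equation}
The energy $E:=h(x)+\frac k2\|d\|^2$ satisfies
\begin{equation}\label{energy}
 \dot E=-\|g\|^2-k\alpha\|d\|^2.
\end{equation}
Let $S(t):=\{p:h(p)\le E(t)\}$, and let $c(t)$ and $r(t)$ be its center and radius. The sets $S(t)$ are compact, convex and nonincreasing. Each $S(t)$ contains $0$, $c(t)$ and all $x(s)$ with $s\ge t$. Hence, for $s\ge t$,
\begin{equation}\label{xy}
 \|x(s)\|\le2r(t),\qquad\|y(s)\|\le e^{t-s}\|y(t)\|+2(1-e^{t-s})\,r(t).
\end{equation}
It follows that $M(t):=\max\{2r(t),\|y(t)\|\}$ is nonincreasing.

We call a trajectory \textit{normalized} if $M(0)=1$. In that case $S(0)$ lies in the closed unit ball, and $\|x\|,\|y\|\le1$ and $\|d\|\le2$ at all times.

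\begin{lemma}\label{lem:half}
 If $r(T)\le1/8$ for every normalized trajectory in dimension at most $n$, then $\varrho_n\ge1/(T+2)$.
\end{lemma}

\begin{proof}
 For $a>0$, replacing $(h,x,w)$ by $(a^{-2}h(a\,\cdot),x/a,w/a)$ preserves the system and the modulus. So $r(T)\le M(0)/8$ for every trajectory, and \eqref{xy} gives $M(T+2)\le M(0)/2$. The system is autonomous, so iteration gives $M(t)\le2M(0)\,2^{-t/(T+2)}$. Finally, $\|x\|^2+\|w\|^2\le5M^2$, and $M(0)^2\le C(k,\gamma)\EE_0$ by \eqref{growth}.
\end{proof}

The values $h(x(t))$ need not decrease, which obstructs the use of \eqref{grad}. The next lemma restores the order after a fixed delay.

\begin{lemma}\label{lem:delay}
 Every trajectory satisfies
 \begin{equation}\label{radius}
  r^2\le\frac{16}{\gamma^2}\|g\|^2+\frac{4k}\gamma\|d\|^2.
 \end{equation}
 Moreover, there is $U=U(k,\gamma)\ge1$ such that, for every normalized trajectory and every $t\ge0$,
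 \begin{equation}\label{delay}
  r(t+U)>1/8~\Longrightarrow~h\le h(x(t))\text{ on }S(t+U).
 \end{equation}
 If $k\le\gamma\le4$, one can take $U=K/\gamma$ with an absolute constant $K\ge4$.
\end{lemma}

\begin{proof}
 Let $p\in S(t)$ with $\|p-x\|^2\ge4k\|d\|^2/\gamma$. By \eqref{sqc},
 $$h\Big(\frac{p+x}2\Big)\le E-\frac\gamma8\|p-x\|^2\le h(x),$$
 so \eqref{grad} gives $\|p-x\|\le4\|g\|/\gamma$. This proves \eqref{radius}.

 Suppose that \eqref{delay} fails. Then $r(t+U)>1/8$ and $E(t+U)>h(x(t))$. By \eqref{energy},
 $$\int_t^{t+U}\|g\|^2\le E(t)-h(x(t))=\frac k2\|d(t)\|^2\le2k.$$
 From \eqref{xyd} we have $\frac d{dt}\big(\langle y,d\rangle+\frac\alpha2\|y\|^2\big)=\|d\|^2-\langle y,g\rangle$, and therefore $\int_t^{t+U}\|d\|^2\le5+\sqrt{2kU}$. Integrating \eqref{radius}, we obtain
 $$\frac U{64}\le\frac{32k}{\gamma^2}+\frac{4k}\gamma\big(5+\sqrt{2kU}\big),$$
 which is false for large $U$. If $k\le\gamma\le4$, it implies $\gamma U/64\le112+16\sqrt{2\gamma U}$, which is false once $\gamma U$ exceeds an absolute constant.
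\end{proof}

\subsection{Dimension-Free Convergence up to the Threshold}

\begin{proposition}\label{prop:free}
 There is an absolute constant $c_0>0$ such that $\varrho_\infty\ge c_0\min\{2,\delta\}$ whenever $0<k<\min\{1,\gamma\}$.
\end{proposition}

\begin{proof}
 If $k\le\gamma/4$, then $\gamma-2k\ge2\delta/3$ and Proposition \ref{prop:easy} applies. So let $\gamma/4<k<\gamma$, which forces $\gamma<4$, and take $U=K/\gamma$. In this proof $C$ denotes absolute constants.

 Consider a normalized trajectory with $r(T+2U)>1/8$ for some $T\ge U$. We claim that
 \begin{equation}\label{claim}
  \delta\,(T-U)\le C.
 \end{equation}
 Since $\delta<\gamma<4$ and $U\le K/\delta$, the result then follows from Lemma \ref{lem:half}.

 \textit{Step 1: smoothing the centers.} For $t\in[U,T]$ put
 $$\Delta(t):=r(t-U)^2-r(t+2U)^2.$$
 Since $r$ is nonincreasing, $\int_U^T\Delta\le3U\,r(0)^2\le U$. By Lemma \ref{lem:center}$(i)$, $\|c(s)-c(s')\|^2\le|r(s)^2-r(s')^2|$. Thus $c$ is continuous outside a countable set, and its values on $[t-U,t+2U]$ are within $\sqrt{\Delta(t)}$ of one another.

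 Fix a smooth probability density $\nu$ supported in $[1,2]$, and define
 $$z(t):=\int c(t+Uu)\,\nu(u)\,du,\qquad\hat z(t):=\int c(t-2U+Uu)\,\nu(u)\,du.$$
 These are smooth averages of future and past centers, respectively. Moving the derivatives onto $\nu$ and using $\int\nu^{(j)}=0$, we get
 \begin{equation}\label{zbounds}
  \|z-\hat z\|\le\sqrt\Delta,\qquad\|z^{(j)}\|+\|\hat z^{(j)}\|\le CU^{-j}\sqrt\Delta\quad(j=1,2).
 \end{equation}

 \textit{Step 2: two geometric inequalities.} Put $X=x-z$, $Y=y-z$ and $R(t)=r(t+2U)$. By \eqref{delay}, Lemma \ref{lem:center}$(ii)$ applies at the point $x(t)$ to each set $S(s)$ with $s\in[t+U,t+2U]$. Averaging and using Jensen's inequality gives
 \begin{equation}\label{geo1}
  \langle g,X\rangle\ge m(\|X\|^2+R^2).
 \end{equation}
 On the other hand, $x(t)\in S(s)$ for $s\in[t-U,t]$, so $\|x(t)-\hat z(t)\|\le r(t-U)$. Expanding $\|X-(\hat z-z)\|^2$, we deduce
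 \begin{equation}\label{geo2}
  \|X\|^2\le R^2+\Delta+2\langle X,\hat z-z\rangle.
 \end{equation}

 \textit{Step 3: a Lyapunov function.} By \eqref{xyd},
 $$\dot X=-g+k(X-Y)-\dot z,\qquad\dot Y=X-Y-\dot z.$$
 Let $V=\frac12\|X\|^2+\frac k2\|Y\|^2$. Then \eqref{geo1} gives
 $$\dot V\le(k-m)\|X\|^2-mR^2-k\|Y\|^2-\langle X+kY,\dot z\rangle.$$
 Set $\mu=(k-m)_+\le m$ and $\zeta=2\mu(\hat z-z)-\dot z$. By \eqref{geo2},
 $$\dot V\le-(m-\mu)R^2+\mu\Delta-k\|Y\|^2+\langle X,\zeta\rangle-k\langle Y,\dot z\rangle.$$
 Here $m-\mu=\min\{m,\delta\}\ge\delta/2$ and $R>1/8$. To remove the term $\langle X,\zeta\rangle$, we subtract
 $\frac d{dt}\langle Y,\zeta\rangle=\langle X-Y-\dot z,\zeta\rangle+\langle Y,\dot\zeta\rangle$. This gives
 \begin{align*}
  \frac d{dt}\big(V-\langle Y,\zeta\rangle\big)
  &\le-\frac\delta{128}+\mu\Delta+\langle\dot z,\zeta\rangle-k\|Y\|^2+\langle Y,\zeta-\dot\zeta-k\dot z\rangle\\
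  &\le-\frac\delta{128}+\mu\Delta+\langle\dot z,\zeta\rangle+\frac1{4k}\|\zeta-\dot\zeta-k\dot z\|^2.
 \end{align*}
 By \eqref{zbounds}, the vectors $\dot z$, $\zeta$ and $\dot\zeta$ have norm at most $C\gamma\sqrt\Delta$. Since $\gamma/4<k<1$, the last expression is at most $-\delta/128+C\gamma\Delta$.

 Finally, $|V-\langle Y,\zeta\rangle|\le C$ and $\gamma\int_U^T\Delta\le K$. Integration over $[U,T]$ yields \eqref{claim}.
\end{proof}

\subsection{Convergence in Fixed Dimension}

\begin{proposition}\label{prop:fixed}
 For all $0<k<1$ and $\gamma>0$ there is $c_1>0$ such that $\varrho_n\ge e^{-c_1n}$ for every $n\in\mathbb N$.
\end{proposition}

\begin{proof}
 Fix $\eps>0$ with $\big(2+\frac4m+\frac3{m^2}\big)\eps\le\frac18$. Choose $\tau$ with $e^{-\tau},e^{-m\tau}\le\eps$, and put $T_1=3\tau+U$. Consider a normalized trajectory. We claim that, if $r(t_0+T_1)>1/8$, then some point of $S(t_0)$ is at distance greater than $\eps$ from $S:=S(t_0+T_1)$.

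 Suppose not, and measure time from $t_0$. If $\Pi$ is the projection onto $S$, then $\|x(t)-\Pi x(t)\|\le\eps$ for $t\ge0$. Define
 $$z(t):=\int_0^te^{s-t}\,\Pi x(s)\,ds.$$
 Since $S$ is convex and contains $0$, we have $z(t)\in S$. Also $\|y(t)-z(t)\|\le e^{-t}+\eps$, which is at most $2\eps$ for $t\ge\tau$.

 By \eqref{delay}, $h\le h(x(t))$ on $S$ for $t\in[0,3\tau]$. Hence $X=x-z$ satisfies $\langle g,X\rangle\ge m\|X\|^2$ on this interval. Since
 $$\dot X=-g-\alpha X+k(z-y)+(x-\Pi x),$$
 we get $\frac12\frac d{dt}\|X\|^2\le-m\|X\|^2+3\eps\|X\|$ on $[\tau,3\tau]$. As $\|X(\tau)\|\le2$, it follows that
 $$\|X\|\le(2+3/m)\eps\quad\text{and}\quad\|d\|\le(4+3/m)\eps\quad\text{on }[2\tau,3\tau].$$
 For each $p\in S$, relations \eqref{grad} and \eqref{xyd} give
 $$\frac12\frac d{dt}\|x-p\|^2\le-m\|x-p\|^2+\|d\|\,\|x-p\|\quad\text{on }[2\tau,3\tau].$$
 Therefore $\|x(3\tau)-p\|\le2\eps+(4+3/m)\eps/m\le1/8$. So $S$ has radius at most $1/8$, a contradiction. The claim is proved.

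 If $r(NT_1)>1/8$, we apply the claim with $t_0=0,T_1,\dots,(N-1)T_1$. Since the sets are nested, this produces $N$ points of the unit ball at mutual distances greater than $\eps$. Comparing volumes gives $N\le(1+2/\eps)^n$, and Lemma \ref{lem:half} concludes the proof.
\end{proof}

\section{Sharpness of the Rates}\label{sec:04}

\subsection{Examples on the Real Line}

\begin{proposition}\label{prop:line}
 Assume \eqref{normal}. Then $\varrho_1\le2$. If $k\le0$, then $\varrho_1\le\alpha+m-\sqrt{(\alpha+m)^2-4m}$.
\end{proposition}

\begin{proof}
 Let $\rho_\mu$ be the smallest root of $\rho^2-(\alpha+\mu)\rho+\mu$. It is real for large $\mu$, and for all $\mu>0$ if $k\le0$. If $h'(x)=\mu x$ on $[0,+\infty[$, then $x(t)=e^{-\rho_\mu t}$ and $w=(\mu-\rho_\mu)x$ solve \eqref{sys}. Taking $h(x)=\mu x^2/2$ and $\mu\to+\infty$, we have $\rho_\mu\to1$, so $\varrho_1\le2$.

 Now let $k\le0$ and $\mu>m$. Choose $L>\mu$ with $m/\mu+m/\sqrt{\mu L}\le1$. For $\eps>0$, let $h\in C^\infty(\R)$ satisfy $h(0)=h'(0)=0$ and $\mu\le h''\le L$, with $h''=L$ on $]-\infty,0]$ and $h''=\mu$ on $[\eps,+\infty[$.

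 For $\xi>0$, write $\{h\le\xi\}=[a(\xi),b(\xi)]$. Then
 $$La^2=2\xi,\qquad\mu b\le h'(b),\qquad2\mu\xi\le h'(b)^2\le2L\xi=h'(a)^2.$$
 Hence $m(b-a)\le h'(b)\le|h'(a)|$. We integrate over the levels, in the spirit of \cite{BN}. For fixed $p\in\R$ and $\xi>h(p)$,
 $$\frac d{d\xi}\big[(p-a)(b-p)\big]=\frac{b-p}{|h'(a)|}+\frac{p-a}{h'(b)}\le\frac1m,$$
 so $m(p-a)(b-p)\le\xi-h(p)$. With $p=\theta x+(1-\theta)y$ and $\xi=\max\{h(x),h(y)\}$, this gives \eqref{sqc}.

 As $\eps\to0$, the $L$-Lipschitz functions $h'$ converge uniformly to a function equal to $\mu x$ on $[0,+\infty[$. So the trajectories starting at $(1,\mu-\rho_\mu)$ satisfy $x(t)\to e^{-\rho_\mu t}$ for each $t$, while $\EE_0$ stays bounded. Thus $\varrho_1\le2\rho_\mu$, and we let $\mu\downarrow m$.
\end{proof}

\subsection{From Curves to Strongly Quasiconvex Functions}

The remaining examples rest on the following lemma, in which $\beta\ge0$ is arbitrary.

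\begin{lemma}\label{lem:real}
 Let $x,w,g:[-1,+\infty[\,\to\R^n$ be $C^\infty$ curves satisfying \eqref{sys}, and suppose that the image of $x$ has diameter at most $D$. Let $\lambda>1$ and $\Lambda>2\lambda mD^2$. Put $\ell(t):=\int_0^t\langle g,\dot x\rangle$ and
 $$q(t,s):=\langle g(t),x(s)-x(t)\rangle+\lambda m\|x(s)-x(t)\|^2.$$
 Assume that
 \begin{itemize}
  \item[$(i)$] $\dot\ell<0$;
  \item[$(ii)$] $q(t,s)<0$ whenever $s>t$;
  \item[$(iii)$] $\displaystyle\Lambda\log\Big(1+\frac{q(t,s)_+}{\Lambda-\lambda mD^2}\Big)<\lambda\,(\ell(s)-\ell(t))$ whenever $s<t$.
 \end{itemize}
 Then for every $T\ge1$ there exist a strongly quasiconvex $h\in C^\infty(\R^n)$ with modulus $\gamma$ and a trajectory $(\tilde x,\tilde w)$ for $h$ such that
 \begin{gather}
  \EE_0\le-\ell(T+1)+\Lambda+1+\tfrac12\|w(0)\|^2,\label{real1}\\
  \max_{t\in\{T-1,T\}}\|\tilde x(t)-\overline x\|\ge\tfrac14\|x(T)-x(T-1)\|.\label{real2}
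 \end{gather}
\end{lemma}

\begin{proof}
 We define $h$ implicitly, by an equation that is strongly convex in the point and has controlled slope in the level. Let $I=[-1,T+1]$. For $t\in I$ and $p\in\R^n$, set
 \begin{align*}
  A_t(p)&:=\max\{\Lambda+\langle g(t),p-x(t)\rangle,\ \Lambda/2\},\\
  W_t(p)&:=\Lambda-\lambda m\|p-x(t)\|^2.
 \end{align*}
 Note that $W_t(x(s))>\Lambda/2$ for all $s,t\in I$.

 \textit{Step 1: a profile.} For $s,t\in I$, put
 $$\Delta=\ell(s)-\ell(t),\qquad P=\Lambda\log\frac{A_t(x(s))}{W_t(x(s))}.$$
 The quotient is the maximum of $1+q(t,s)/W_t(x(s))$ and a number in $]0,1[$. By $(i)$, $|\Delta|$ is comparable to $|s-t|$, so Taylor's formula gives $P=\Delta+\OO(\Delta^2)$. By $(ii)$, $P<0$ when $\Delta<0$. By $(iii)$, $P<\lambda\Delta$ when $\Delta>0$. Since $P/\Delta$ extends continuously to the diagonal with value $1$, compactness provides $0<a<1<b<\lambda$ and $B>0$ such that
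 $$P\le\max\{a\Delta,b\Delta\}\quad\text{and}\quad P\le\Delta+B\Delta^2\quad\text{on }I\times I.$$

 Let $\psi_1(u)=\lambda\log\big((\lambda-1+e^u)/\lambda\big)$. Then $\psi_1(0)=0$, $\psi_1'(0)=1$, $\psi_1''>0$, and $\psi_1'$ increases from $0$ to $\lambda$. Hence there are $u_0,b_0>0$ such that $\psi_1(u)>\max\{au,bu\}$ for $|u|\ge u_0$, and $\psi_1(u)\ge u+b_0u^2$ for $|u|\le u_0$. Fix $0<\eta<b_0/B$ and set $\psi(u)=\eta\,\psi_1(u/\eta)$. Then $\psi(0)=0$, $\psi'(0)=1$, $0<\psi'<\lambda$ and, for some $b_1>0$,
 \begin{equation}\label{gap}
  \psi(\Delta)-P\ge b_1(s-t)^2\quad\text{on }I\times I.
 \end{equation}

 \textit{Step 2: the function.} For $(p,\xi)\in\R^n\times\R$, define
 \begin{align*}
  G_t(p,\xi)&:=A_t(p)\,e^{-\psi(\xi-\ell(t))/\Lambda}-W_t(p),\\
  G_*(p,\xi)&:=\tfrac\Lambda2\,e^{(\ell(T+1)-\xi)/\Lambda}-W_0(p),
 \end{align*}
 and $G:=\max\{G_*,\max_{t\in I}G_t\}$. The function $G$ is locally Lipschitz. It inherits three properties from $G_*$ and the $G_t$:
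 \begin{itemize}
  \item $G-\lambda m\|p\|^2$ is convex in $p$;
  \item $G$ is strictly decreasing in $\xi$;
  \item $e^{\lambda\xi/\Lambda}(G+\Lambda)$ is nondecreasing in $\xi$.
 \end{itemize}
 Moreover, $G\ge G_*>0$ for $\xi\le\ell(T+1)-\Lambda$.

 Let $G^\eps$ be the convolution of $G$ with a standard mollifier of radius $\eps\le1$ on $\R^{n+1}$. Then $G^\eps-\lambda m\|p\|^2$ is convex in $p$, $G^\eps>0$ for $\xi\le\ell(T+1)-\Lambda-1$, and
 \begin{equation}\label{slope}
  0<-\partial_\xi G^\eps\le\lambda\,(1+G^\eps/\Lambda).
 \end{equation}
 Take a smooth nondecreasing function $\vartheta$ that vanishes for $\xi\le\ell(-1)$ and tends to $+\infty$. For each $p$, the equation $G^\eps(p,\xi)=\vartheta(\xi)$ has a unique solution $\xi=f(p)$. The function $f$ is smooth by the implicit function theorem, and $f\ge\ell(T+1)-\Lambda-1$. Define $\Phi$ by $\Phi'=1+\vartheta/\Lambda+\vartheta'$ and $\Phi(\xi)=\xi$ for $\xi\le\ell(-1)$. We set
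 $$h_\eps:=\Phi\circ f.$$

 To verify \eqref{sqc}, let $p=\theta p_1+(1-\theta)p_2$ and $\xi=\max\{f(p_1),f(p_2)\}$. Then $G^\eps(p_i,\xi)\le\vartheta(\xi)$ for $i=1,2$, so
 $$\vartheta(\xi)-G^\eps(p,\xi)\ge\lambda m\,\theta(1-\theta)\|p_1-p_2\|^2.$$
 The function $\vartheta-G^\eps(p,\cdot)$ vanishes at $f(p)$ and is nonnegative on $[f(p),\xi]$. By \eqref{slope}, its derivative on this interval is at most $\lambda\Phi'$. Thus the left-hand side above is at most $\lambda(\Phi(\xi)-h_\eps(p))$. This is \eqref{sqc} for $h_\eps$.

 \textit{Step 3: the trajectory.} Let $s\in[0,T]$. At the point $(x(s),\ell(s))$ we have $G_*<0$ and
 $$G_t=W_t(x(s))\big(e^{(P-\psi(\Delta))/\Lambda}-1\big).$$
 By \eqref{gap}, the maximum over $t\in I$ equals $0$. It is attained only at the interior point $t=s$, and it is nondegenerate. Near $(s,x(s),\ell(s))$ the map $(t,p,\xi)\mapsto G_t(p,\xi)$ is smooth. By the implicit function theorem, the maximizer is a smooth function of $(p,\xi)$ near $(x(s),\ell(s))$. Hence $G$ is smooth near that point, where
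 $$G=0,\qquad\nabla_pG=g(s),\qquad\partial_\xi G=-1.$$

 Consequently, the equation $G(p,h_0(p))=0$ defines a smooth function $h_0$ near $x([0,T])$, with $h_0(x(s))=\ell(s)<\ell(-1)$ and $\nabla h_0(x(s))=g(s)$. Where $G$ is smooth, $G^\eps\to G$ locally uniformly with all derivatives. Therefore $h_\eps\to h_0$ in $C^2$ on a neighborhood of $x([0,T])$.

 The pair $(x,w)$ solves \eqref{sys} for $h_0$ on $[0,T]$. By continuous dependence, the trajectories for $h_\eps$ starting at $(x(0),w(0))$ converge to $(x,w)$ uniformly on $[0,T]$. Since $x(T)\ne x(T-1)$ by $(ii)$, the triangle inequality gives \eqref{real2} for small $\eps$. Finally, $h_\eps(x(0))\to0$, and $\min h_\eps\ge\ell(T+1)-\Lambda-\eps$ because $G^\eps>0$ below this level. This gives \eqref{real1} for small $\eps$.
\end{proof}

\subsection{The Heavy Ball System}

In the next example, a spiral falling into a logarithmic well releases energy at a constant rate. This energy keeps a third coordinate oscillating.

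\begin{proposition}\label{prop:hb}
 If $\beta=0$, then $\varrho_3=0$.
\end{proposition}

\begin{proof}
 Identify $\R^3$ with $\R\times\mathbb C$. For a large parameter $v$ and $t\ge-1$, let
 $$x(t)=(\cos\pi t,\ b(t)),\qquad b(t)=e^{-\alpha t+i\phi(t)},\qquad\phi(t)=\frac v\alpha e^{\alpha t}.$$
 Put $w=\dot x$ and $g=-\ddot x-\alpha\dot x$, so that \eqref{sys} holds. The second component of $g$ is $v^2b/|b|^2$. We apply Lemma \ref{lem:real} with $\lambda=5$, $D=2+2e^\alpha$ and $\Lambda=15mD^2$. All constants below are independent of $v$.

 First, $\dot\ell=-\alpha v^2+\OO(1)\le-\frac9{10}\alpha v^2$ for large $v$, which gives $(i)$.

 Next, let $u=t-s$ and $\chi=1-\cos(\phi(s)-\phi(t))$. The second component contributes to $q(t,s)$ the amount
 $$v^2(e^{\alpha u}-1)-\big(v^2-10m|b(t)|^2\big)e^{\alpha u}\chi+5m\big(|b(s)|-|b(t)|\big)^2.$$
 Since $|b|\le e^\alpha$, the middle term is nonpositive for large $v$, and the last one is at most $5me^{2\alpha}|e^{\alpha u}-1|$. The first component contributes $\OO(\min\{1,|u|\})$. Hence
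 $$q(t,s)\le v^2(e^{\alpha u}-1)+C|e^{\alpha u}-1|.$$
 For $v^2>C$ this gives $(ii)$, and also $q(t,s)\le2v^2(e^{\alpha u}-1)$ for $u>0$. If moreover $4v^2\ge\Lambda$, Bernoulli's inequality bounds the left-hand side of $(iii)$ by
 $$\Lambda\log\Big(1+\frac{4v^2}\Lambda(e^{\alpha u}-1)\Big)\le4\alpha v^2u<5\,(\ell(s)-\ell(t)).$$

 Fix such a $v$. For integer $T$ we have $\|x(T)-x(T-1)\|\ge2$, while \eqref{real1} gives $\EE_0=\OO(T)$. By \eqref{real2}, estimate \eqref{unif} cannot hold with $\omega>0$.
\end{proof}

\subsection{Slow Trajectories in High Dimension}

We need curves with prescribed inner products over exponentially long time intervals.

\begin{lemma}\label{lem:embed}
 Let $\varphi\in H^1(\R;\R^2)$, $\Gamma(u):=\int\langle\varphi(v),\varphi(v+u)\rangle\,dv$ and $\eps>0$. There is $c>0$ such that, for all large $n$, some $C^\infty$ curve $z:\R\to\R^n$ satisfies
 \begin{equation}\label{gram}
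  \big|\langle z^{(i)}(t),z^{(j)}(s)\rangle-(-1)^i\,\Gamma^{(i+j)}(s-t)\big|\le\eps
 \end{equation}
 for all $i,j\in\{0,1\}$ and all $s,t$ with $|s-t|\le H:=e^{cn}$.
\end{lemma}

\begin{proof}
 We have
 $$(-1)^i\,\Gamma^{(i+j)}(s-t)=\int\langle\varphi^{(i)}(t-v),\varphi^{(j)}(s-v)\rangle\,dv.$$
 These integrals depend continuously on $\varphi\in H^1$, uniformly in $s,t$. So we may assume that $\varphi=(\varphi_1,\varphi_2)$ is smooth and supported in some interval $[-B,B]$. Fix $\tau>0$ so small that the Riemann sums over $v\in\tau\mathbb Z$ approximate the integrals within $\eps/2$, uniformly in $s,t$.

 Let $\eta>0$ and $N=\lfloor e^{n\eta^2/8}\rfloor$. By Hoeffding's inequality, two independent uniform vectors in $\{\pm n^{-1/2}\}^n$ have inner product outside $[-\eta,\eta]$ with probability at most $2e^{-n\eta^2/2}$. For large $n$, a union bound therefore gives $2N$ unit vectors $e_{l,a}$, with $l\in\mathbb Z/N\mathbb Z$ and $a\in\{1,2\}$, whose mutual inner products lie in $[-\eta,\eta]$. Define
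 $$z(t):=\sqrt\tau\sum_{l\in\mathbb Z}\sum_{a=1}^2\varphi_a(t-l\tau)\,e_{l,a}.$$
 If $|s-t|<N\tau-2B$, two indices contributing to $z(t)$ and $z(s)$ are congruent modulo $N$ only when they are equal. Then $\langle z^{(i)}(t),z^{(j)}(s)\rangle$ differs from the Riemann sum by at most $C(\varphi,\tau)\eta$. It remains to choose $\eta$ small and $c<\eta^2/8$.
\end{proof}

\begin{proposition}\label{prop:high}
 Assume \eqref{normal} and $0<k<1$.
 \begin{itemize}
  \item[$(a)$] If $\delta_+/2<\rho<1$, then $\varrho_n\le2\rho$ for all large $n$.
  \item[$(b)$] If $\delta<0$, there is $c_2>0$ such that $\varrho_n\le e^{-c_2n}$ for all large $n$.
 \end{itemize}
\end{proposition}

\begin{proof}
 In case $(a)$ put $\sigma=1$. In case $(b)$ put $\sigma=0$; here $\rho\in\,]0,1/2]$ will be chosen later. In both cases we can fix $\lambda>1$ with
 \begin{equation}\label{lambda}
  \lambda\gamma<k+2\sigma\rho.
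 \end{equation}
 Let $\eps>0$ be small. The constants in $\OO(\cdot)$ do not depend on $\eps$, $n$ or the time variables, and in case $(b)$ they do not depend on $\rho$.

 \textit{Step 1: the curve.} Let $\Gamma=\Gamma_0+\sigma\Gamma_1$, where
 $$\Gamma_0(u)=e^{-u^2/(2\eps^2)},\qquad\Gamma_1=e^{-\rho|\cdot|}*\eps^{-2}(\eps-|\cdot|)_+.$$
 The function $\Gamma_0$ is the autocorrelation of a multiple of $e^{-v^2/\eps^2}$. The function $\Gamma_1$ is the autocorrelation of the $H^1$ function $(\sqrt{2\rho}\,e^{-\rho v}\mathbf 1_{v>0})*\eps^{-1}\mathbf 1_{[0,\eps]}$. So Lemma \ref{lem:embed} applies to $\Gamma$. We shall use the elementary relations
 \begin{gather*}
  \Gamma_1(u)=e^{-\rho|u|}+\OO(\eps),\qquad\Gamma_1'(0)=0,\qquad\Gamma_1''=\OO(1/\eps),\\
  \Gamma_1'(u)=-\rho\,\Gamma_1(u)\quad\text{for }u\ge\eps.
 \end{gather*}
 Take $z$ satisfying \eqref{gram}, and assume that
 \begin{equation}\label{H}
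  H\ge2,\qquad e^{-\rho H/2}\le\eps^2,\qquad e^{-(1-\rho)H/2}\le\eps.
 \end{equation}
 Define
 $$x(t)=e^{-\rho t}z(t),\quad y(t)=\int_0^\infty e^{-v}x(t-v)\,dv,\quad w=k(x-y),\quad g=w-\dot x.$$
 Since $\dot y=x-y$, these curves satisfy \eqref{sys}. By \eqref{gram}, $\|z\|=\OO(1)$ and $\|\dot z\|=\eps^{-1}(1+\OO(\eps))$. Therefore
 \begin{equation}\label{speeds}
 \begin{gathered}
  \dot x=e^{-\rho t}(\dot z+\OO(1)),\qquad g=e^{-\rho t}(-\dot z+\OO(1)),\\
  \dot\ell=-e^{-2\rho t}\eps^{-2}(1+\OO(\eps)).
 \end{gathered}
 \end{equation}
 This gives condition $(i)$ of Lemma \ref{lem:real}. It also gives
 \begin{equation}\label{incr}
  \|x(u)-x(0)\|=\OO(\min\{1,u/\eps\}),\quad\forall~u\ge0.
 \end{equation}
 A translation of time preserves \eqref{gram} and changes the other curves only by a common factor. It thus suffices to estimate $q(0,u)$ and $q(u,0)$ for $u>0$.

 \textit{Step 2: condition $(ii)$.} For $0<u\le\eps$, relations \eqref{gram}, \eqref{speeds} and \eqref{incr} give
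 \begin{align*}
  q(0,u)&=-\int_0^u\langle\dot z(0),\dot z(v)\rangle\,dv+\OO(u/\eps)\\
  &=\Gamma'(u)+\OO(u/\eps)=-\frac u{\eps^2}\Gamma_0(u)+\OO(u/\eps)<0.
 \end{align*}

 For $0\le u\le H/2$, we use \eqref{gram}, \eqref{H} and $\int\Gamma_0=\OO(\eps)$ to get
 $$\langle y(0),z(u)\rangle=\int_0^{H/2}e^{-(1-\rho)v}\,\Gamma(u+v)\,dv+\OO(\eps)=\sigma e^{-\rho u}+\OO(\eps).$$
 Since $g(0)=-\dot z(0)+(\rho+k)z(0)-ky(0)$, it follows that
 \begin{equation}\label{gz}
  \langle g(0),z(u)\rangle=\Gamma'(u)+(\rho+k)\Gamma(u)-k\sigma e^{-\rho u}+\OO(\eps).
 \end{equation}
 In the same range of $u$,
 \begin{equation}\label{dist}
  \|x(u)-x(0)\|^2=1+\sigma+(1-\sigma)e^{-2\rho u}-2e^{-\rho u}\Gamma_0(u)+\OO(\eps).
 \end{equation}
 At $u=0$, \eqref{gz} gives $\langle g(0),x(0)\rangle=k+(1+\sigma)\rho+\OO(\eps)$. For $\eps\le u\le H/2$, the right-hand side of \eqref{gz} equals $(\rho+k-u/\eps^2)\Gamma_0(u)+\OO(\eps)$, and the first term is negative. Hence, for these $u$,
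 $$\langle g(0),x(u)\rangle\le\OO(\eps),\qquad\|x(u)-x(0)\|^2\le2+\OO(\eps).$$
 Both bounds also hold for $u\ge H/2$, because then $x(u)=\OO(\eps^2)$ by \eqref{H}. Thus, by \eqref{lambda},
 $$q(0,u)\le\lambda\gamma-k-2\sigma\rho+\OO(\eps)<0,\quad\forall~u\ge\eps.$$

 \textit{Step 3: condition $(iii)$.} By \eqref{speeds} and the Cauchy--Schwarz inequality,
 $$\langle g(u),x(0)-x(u)\rangle\le\frac{1+\OO(\eps)}{\eps^2}\int_0^ue^{-\rho(u+v)}\,dv\le(1+\OO(\eps))(\ell(0)-\ell(u)).$$
 Moreover, $\ell(0)-\ell(u)$ is at least a constant multiple of $\eps^{-2}\min\{1,u\}$. So \eqref{incr} gives $\|x(u)-x(0)\|^2=\OO(\eps)(\ell(0)-\ell(u))$. Therefore, for small $\eps$,
 $$q(u,0)\le\frac{1+\lambda}2\,(\ell(0)-\ell(u)).$$
 Since $D=\OO(1)$ and $\log(1+a)\le a$, condition $(iii)$ holds for a large constant $\Lambda$.

 \textit{Step 4: conclusion.} Fix a sufficiently small $\eps$ and apply Lemma \ref{lem:real}. By \eqref{speeds}, the bound \eqref{real1} stays bounded as $T\to+\infty$. By \eqref{dist} with $u=1$,
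 \begin{equation}\label{step}
  \|x(T)-x(T-1)\|^2\ge\tfrac12e^{-2\rho(T-1)}.
 \end{equation}
 So \eqref{real2} gives $\varrho_n\le2\rho$ whenever \eqref{H} holds.

 In case $(a)$, \eqref{H} holds for all large $n$. In case $(b)$, the choices of $\eps$, $\Gamma$ and $c$ do not depend on $\rho$. For large $n$ we may then take $\rho=4\log(1/\eps)\,e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
 Part $(d)$ follows from Proposition \ref{prop:hb}. For the other parts we may take $\beta=1$, by \eqref{scaling}. Part $(a)$ follows from Propositions \ref{prop:easy} and \ref{prop:line}. In part $(b)$, the lower bound is Proposition \ref{prop:free}. The upper bound follows from Proposition \ref{prop:line} if $\delta\ge2$, and from Proposition \ref{prop:high}$(a)$ with $\rho\downarrow\delta/2$ otherwise. Part $(c)$ follows from Propositions \ref{prop:fixed} and \ref{prop:high}. All the examples are of class $C^\infty$, and in each of them it is $\|x(t)-\overline x\|$ that decays slowly.
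\end{proof}

\section{Consequences and Comparisons}\label{sec:05}

We first identify the best choice of the damping parameters.

\begin{corollary}[Optimal tuning]\label{cor:tuning}
 For all $\alpha>0$ and $\beta\ge0$ we have $\varrho_\infty\le\sqrt{2\gamma}$. Equality holds if and only if $\alpha=\sqrt{\gamma/2}$ and $\beta=\sqrt{2/\gamma}$. For this choice,
 $$\|x(t)-\overline x\|\le\big(\|x(0)-\overline x\|+t\,\|w(0)\|\big)\,e^{-\sqrt{\gamma/2}\;t}.$$
\end{corollary}

\begin{proof}
 If $\alpha\beta\ge1$, then $\varrho_\infty/2$ is the smallest root of $\rho^2-(\alpha+m\beta)\rho+m$. It is at most $\sqrt m$, with equality exactly when $\alpha+m\beta=2\sqrt m$. Since $\alpha+m\beta\ge2\sqrt{m\alpha\beta}$, this means $\alpha=m\beta$ and $\alpha\beta=1$. In case $(b)$ of Theorem \ref{main} we have $\varrho_\infty^2\le2\delta/\beta^2<2\gamma$. In the remaining cases $\varrho_\infty=0$. The explicit estimate is \eqref{k0} after rescaling.
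\end{proof}

The function values decay with the same exponents as the squared distance. The constant $\kappa$, when available, now enters only the prefactor.

\begin{corollary}[Function values]\label{cor:values}
 Let $\alpha,\beta>0$ and $0<\omega<\varrho_n$. There is $C=C(\alpha,\beta,\gamma,\omega,n)$ such that the following statements hold for every function and trajectory admitted in the definition of $\varrho_n$.
 \begin{itemize}
  \item[$(i)$] If $h-h^*\le\frac L2\|\cdot-\overline x\|^2$ along the trajectory, then $h(x(t))-h^*\le CL\,\EE_0e^{-\omega t}$. Such an $L$ exists whenever $h$ is twice differentiable at $\overline x$.
  \item[$(ii)$] If \eqref{quasar} holds, then $h(x(t))-h^*\le C(1+1/\kappa)\,\EE_0e^{-\omega t}$.
 \end{itemize}
\end{corollary}

\begin{proof}
 Part $(i)$ follows from \eqref{unif}, Taylor's formula and the boundedness of the trajectory. For $(ii)$, relations \eqref{quasar} and \eqref{sys} give
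 $$\kappa\beta\,(h(x)-h^*)\le\langle w,x-\overline x\rangle-\frac12\frac d{dt}\|x-\overline x\|^2.$$
 Integrate over $[t-1,t]$ and use \eqref{unif}. This bounds the mean of the energy in \eqref{energy0} over $[t-1,t]$ by $C(1+1/\kappa)\EE_0e^{-\omega t}$. That energy is nonincreasing, which gives the result for $t\ge1$ and also covers $t\le1$.
\end{proof}

Below the threshold, the best dimension-free rate is polynomial.

\begin{corollary}
 Let $\beta>0$ and $\delta<0$. There is $C=C(\alpha,\beta,\gamma)$ such that $\|x(t)-\overline x\|^2\le C\EE_0/t$ in every dimension. The factor $C/t$ cannot be replaced by any function of $t$ that is $o(1/t)$.
\end{corollary}

\begin{proof}
 Assume \eqref{normal}. By \eqref{radius} and \eqref{energy}, $t\,r(t)^2\le\int_0^tr^2\le C\EE_0$, and \eqref{xy} gives the bound. Conversely, given $T$, use the construction of Proposition \ref{prop:high}$(b)$ with $n$ so large that $\rho\le1/T$. Then $\EE_0=\OO(T)$ by \eqref{real1} and \eqref{speeds}. By \eqref{step}, the right-hand side of \eqref{real2} is bounded below by a positive absolute constant.
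\end{proof}

Thus some assumption such as \eqref{quasar} is needed below the threshold, if the exponent is to be independent of $n$. For completeness, we show that a small change in the energy of \cite{HLMV} then removes the restrictions \eqref{old.range} in the whole range $\alpha\beta\le1$.

\begin{proposition}\label{prop:kappa}
 Let $h$ be a $C^1$ strongly quasiconvex function with modulus $\gamma$ that satisfies \eqref{quasar}. Let $\alpha>0$, $0\le\beta\le1/\alpha$, and let $\omega\in\,]0,\alpha[$ be the solution of
 \begin{equation}\label{omega}
  \frac\omega{\kappa(\alpha-\omega)}+\frac{\alpha\omega}\gamma=1.
 \end{equation}
 Then, with $\lambda=\alpha-\omega$,
 $$h(x(t))-h^*\le\Big(h(x(0))-h^*+\frac\alpha{2\lambda}\|\lambda(x(0)-\overline x)+w(0)\|^2\Big)e^{-\omega t}.$$
\end{proposition}

\begin{proof}
 Take $\overline x=0$. Put $A=1-\omega\beta\ge\lambda/\alpha$, $v=\lambda x+w$ and $V=A(h(x)-h^*)+\frac12\|v\|^2$. We have $\dot v=-\omega w-Ag$ and $2\langle v,w\rangle\ge\|v\|^2-\lambda^2\|x\|^2$. Hence, by \eqref{quasar} and \eqref{grad},
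 \begin{align*}
  \dot V+\omega V&\le-A\lambda\langle g,x\rangle+\omega A(h(x)-h^*)+\frac{\omega\lambda^2}2\|x\|^2\\
  &\le-A\lambda\Big(1-\frac\omega{\kappa\lambda}-\frac{\omega\lambda}{A\gamma}\Big)\langle g,x\rangle\le0.
 \end{align*}
 Integrating and dividing by $A$ gives the estimate.
\end{proof}

\begin{remark}
 \begin{itemize}
  \item[$(i)$] Under \eqref{quasar}, $h(\overline x+s(x-\overline x))-h^*\le s^\kappa(h(x)-h^*)$ for $0<s\le1$, so \eqref{growth} forces $\kappa\le2$. In the range \eqref{old.range}, the exponent $\omega_0=\alpha\kappa/(\kappa+2)$ of \cite[Theorem 5]{HLMV} therefore satisfies $\alpha\omega_0\le\gamma/2$ and $\beta\omega_0\le1$. If $\alpha\beta\ge1$, Theorem \ref{main}$(a)$ gives $\varrho_\infty>\gamma/(\alpha+\gamma\beta/2)\ge\omega_0$. If $\alpha\beta\le1$, the left-hand side of \eqref{omega} is at most $1$ at $\omega_0$, so Proposition \ref{prop:kappa} gives $\omega\ge\omega_0$. After optimal tuning, the exponent improves from $\sqrt{\gamma\kappa/8}$ to $\sqrt{2\gamma}$, that is, by the factor $4/\sqrt\kappa$.

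  \item[$(ii)$] Some dependence on $h$ in the prefactor of Corollary \ref{cor:values} is unavoidable. Let $\phi$ be smooth, even and nondecreasing on $[0,+\infty[$, with $\phi(0)=0$ and $\phi=1$ on $[1,+\infty[$. Then $h(x)=\gamma x^2/2+\phi(x/\eps)$ satisfies \eqref{sqc}. For $\alpha=\beta=1$, $x(0)=1$ and $w(0)=0$, we have $x(t)=e^{-\gamma t}$ and $h(x(t))-h^*\ge1$ up to the time $\gamma^{-1}\log(1/\eps)$.

  \item[$(iii)$] If $y$ solves the implicit system $\ddot y+\alpha\dot y+\nabla h(y+\beta\dot y)=0$ studied in \cite{GSH}, then $x=y+\beta\dot y$ and $w=(1-\alpha\beta)\dot y$ solve \eqref{sys}. So the convergence estimates of Theorem \ref{main} apply to $y+\beta\dot y$ for all $\alpha,\beta>0$, without \eqref{quasar}.
 \end{itemize}
\end{remark}

\section{Conclusions}\label{sec:06}

In dimension at least three, strong quasiconvexity alone yields a uniform exponential rate for \eqref{din} exactly when Hessian-driven damping is present. The rate is independent of the dimension exactly when $\alpha\beta+\gamma\beta^2>1$, and the best dimension-free exponent over all dampings is $\sqrt{2\gamma}$. We have not determined the exact value of $\varrho_\infty$ in Theorem \ref{main}$(b)$, the order of $\varrho_n$ on the curve $\alpha\beta+\gamma\beta^2=1$, or the behavior of the Heavy Ball system in dimensions one and two. Our results concern continuous time only, and it would be interesting to know whether the threshold persists for the discretizations of \cite{GSH,HLMV}.

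\begin{thebibliography}{99}

\bibitem{AABR} F. Alvarez, H. Attouch, J. Bolte, P. Redont, A second-order gradient-like dissipative dynamical system with Hessian-driven damping. Application to optimization and mechanics, \textit{J. Math. Pures Appl.} \textbf{81}, 747--779, (2002).

\bibitem{AMT} V. Apidopoulos, V. Mavrogeorgou, T.G. Tsironis, Heavy-ball dynamics with Hessian-driven damping for non-convex optimization under the {\L}ojasiewicz condition, arXiv:2506.11705, (2025).

\bibitem{BN} N.X.D. Bao, N.M. Nam, First-order characterizations of strong quasiconvexity and a quasimonotonicity gap, arXiv:2511.11384, (2025).

\bibitem{DDDL} A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, \textit{J. Geom. Anal.} \textbf{25}, 1211--1239, (2015).

\bibitem{DL} E. Durand-Cartagena, A. Lemenant, Self-contracted curves are gradient flows of convex functions, arXiv:1802.07542, (2018).

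\bibitem{G} O. Gannot, Frequency criteria for exponential stability, arXiv:1910.10855, (2019).

\bibitem{GSH} Z. Gao, X. Sun, L. He, Inertial dynamical systems and accelerated algorithms with implicit Hessian-driven damping for nonconvex optimization, arXiv:2602.04143, (2026).

\bibitem{HLMV} N. Hadjisavvas, F. Lara, R.T. Marcavillaca, P.T. Vuong, Heavy Ball and Nesterov accelerations with Hessian-driven damping for nonconvex optimization, arXiv:2506.15632, (2025).

\bibitem{L} F. Lara, On strongly quasiconvex functions: existence results and proximal point algorithms, \textit{J. Optim. Theory Appl.} \textbf{192}, 891--911, (2022).

\bibitem{LMV} F. Lara, R.T. Marcavillaca, P.T. Vuong, Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions, arXiv:2410.03534, (2024).

\bibitem{MP} P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, \textit{Geom. Dedicata} \textbf{38}, 211--227, (1991).

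\bibitem{PT} D. Pasechnyuk-Vilensky, M. Tak\'a\v{c}, Exact (non-)accelerations of heavy-ball discretizations, arXiv:2611.13584, (2026).

\bibitem{PS} S. Pokutta, B. Stellato, The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization, arXiv:2610.15125, (2026).

\bibitem{P2} B.T. Polyak, Some methods of speeding up the convergence of iteration methods, \textit{USSR Comput. Math. Math. Phys.} \textbf{4}, 1--17, (1964).

\bibitem{P} B.T. Polyak, Existence theorems and convergence of minimizing sequences in extremum problems with restrictions, \textit{Soviet Math. Dokl.} \textbf{7}, 72--75, (1966).

\end{thebibliography}

\end{document}
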